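# When Does Semi-Supervised Learning with Meta-Gradient Forget the Unlabeled Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-gradient algorithm of Zhang et al. (2021) trains a classifier only on unlabeled examples, whose pseudo labels are adjusted to reduce the labeled loss. We ask whether the unlabeled distribution affects the classifier to which it converges. Suppose that this distribution has density bounded below near the origin. For linear softmax models with two or three classes, it has no effect: from every initialization, the iterates converge in direction to the support vector machine (SVM) of the labeled data alone. With four classes this statement is false. The obstruction is Minkowski decomposability of the polytope spanned by the class weights. When the labeled inputs are linearly independent, the SVM polytope is indecomposable, and the SVM is locally attracting for any number of classes. For smooth homogeneous networks, a separating limit with a rigid decision boundary is the supervised SVM of its own tangent kernel. Finally, a gap between two clusters can reverse the conclusion, so that the unlabeled data determine the limit.

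## 1 Introduction

Semi-supervised learning is meant to choose well among the many classifiers that fit a few labels. A standard principle is to prefer a decision boundary that passes through a region of low density (Joachims, 1999; Chapelle and Zien, 2005).

Zhang et al. (2021) replace such principles by meta-learning. Their Algorithm 1 sets the pseudo labels to the current predictions, moves them along the meta-gradient of the labeled loss, and trains on the result. They prove that the labeled loss decreases and that its gradient becomes small. On separable data, however, the gradient tends to zero along every separating ray. The guarantee therefore does not say which classifier is learned, or whether the unlabeled data take part in choosing it.

One would expect that they do. The algorithm is gradient descent preconditioned by a matrix computed from the unlabeled data, and a preconditioner normally changes the norm in which the margin is maximized (Gunasekar et al., 2018).

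In this work, we show that this expectation often fails, and we identify the reason. As the parameters grow, the softmax saturates and only unlabeled points near the decision boundary contribute. Changes of the parameters that move the boundary are then much faster than changes that preserve it. The labeled gradient is thereby forced into the space of boundary-preserving directions. This space depends on the shape of the boundary and not on the density along it. If it contains only rescalings, we recover the optimality condition of the supervised SVM.

All results concern the discrete stochastic algorithm with constant learning rates and any unlabeled batch size.

## 2 Related Work

**Meta-Learned Pseudo Labels.** Li et al. (2019) and Pham et al. (2021) also optimize pseudo labels through the labeled loss, and Wang et al. (2020) learn weights for unlabeled examples. The closest precedent for our question is Jackson and Schulman (2019). For convex losses, they show that label gradient alignment has the same fixed points as supervised training. Cross-entropy on separable data has no finite stationary point, so such an argument cannot identify the selected separator. We know of no earlier determination of the limit direction of the meta-gradient algorithm.

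**Implicit Bias.** Gradient descent on separable data converges in direction to the hard-margin SVM, with margin error $O(1/\log t)$ (Soudry et al., 2018). For homogeneous networks, its limit directions are SVMs for their own tangent kernels (Lyu and Li, 2020, Corollary 4.5). Schechtman and Schreuder (2025) treat stochastic updates. We borrow from this literature the comparison between the negative log-loss and the parameter norm. Preconditioning changes the selected solution in the settings of Gunasekar et al. (2018), Amari et al. (2021) and Kerekes et al. (2021). Our preconditioner is random, depends on the iterate, and has unbounded condition number, so those analyses do not apply.

**Decomposability of Polytopes.** A polytope is *indecomposable* if each of its Minkowski summands is a scaled translate of it. We use two known facts.

- **(P1)** A polytope with vertices $w_i$ is indecomposable if and only if every family $(v_i)$ with $v_i-v_j\in\mathbb R(w_i-w_j)$ for all edges has the form $v_i=cw_i+b$ (Kallay, 1982, Theorem 1).
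- **(P2)** A polytope $P$ with fewer than $2\dim P$ vertices is indecomposable (see Przesławski and Yost, 2016, Section 3).

## 3 The Limit Classifier

There are $K\ge2$ classes, and inputs lie in the unit ball of $\mathbb R^d$, $d\ge2$. The labeled examples are $(x_k,y_k)$, $k=1,\dots,N^l$, and every class occurs among them. The classifier is $f(x;\theta)=\operatorname{softmax}(h(x;\theta))$, and $G(\theta)$ is its average cross-entropy on the labeled data. Each step uses all labeled examples and $B$ independent samples from an unlabeled distribution $\mu$. Appendix A lists the notation.

### 3.1 Closed-Form Update

We study Algorithm 1 of Zhang et al. with squared consistency loss, plain SGD, learning rate $\alpha$ and meta learning rate $\beta$. Let $J_i$ be the parameter Jacobian of $f$ at the $i$-th unlabeled sample $x_i^u$. Pseudo labels $\tilde y$ define the step

$$\tilde\theta(\tilde y)=\theta_t-\frac{2\alpha}{B}\sum_iJ_i^\top\big(f(x_i^u;\theta_t)-\tilde y_i\big).$$

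The algorithm starts from $\tilde y_i=f(x_i^u;\theta_t)$, where $\nabla_{\tilde y_i}G(\tilde\theta)=\frac{2\alpha}BJ_i\nabla G(\theta_t)$. It sets $\hat y=\tilde y-\beta\nabla_{\tilde y}G(\tilde\theta)$ and $\theta_{t+1}=\tilde\theta(\hat y)$. Hence

$$\theta_{t+1}=\theta_t-\eta\widehat M_t\nabla G(\theta_t),\qquad \widehat M_t=\frac1B\sum_iJ_i^\top J_i,\qquad\eta=\frac{4\alpha^2\beta}B. \tag{1}$$

Our assumption on the unlabeled data is the following.

**(A)** On some open ball $U$ centered at the origin, $\mu$ dominates a positive multiple of Lebesgue measure.

The rest of $\mu$ is arbitrary and may carry almost all the mass.

### 3.2 Margins and Flexes

Write $r=|\theta|$ for the Euclidean norm and $u=\theta/r$. The margins are

$$q_{kj}(\theta)=h_{y_k}(x_k;\theta)-h_j(x_k;\theta)\quad(j\ne y_k),\qquad q=\min_{k,j}q_{kj}.$$

Let $\partial q(u)$ be the convex hull of the gradients $\nabla q_{kj}(u)$ with $q_{kj}(u)=q(u)$.

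A point $x\in U$ is a *regular boundary point* of $u$ if exactly two classes $i,j$ have the largest logit there and $\nabla_x(h_i-h_j)(x;u)\neq0$. A vector $v$ is a *flex* of $u$ if

$$\langle\nabla_\theta(h_i-h_j)(x;u),v\rangle=0$$

at every such point. Thus a flex preserves the decision boundary to first order. We call $u$ *rigid* if for each flex $v$ there is a constant $c$ such that $\langle\nabla_\theta(h_i-h_j)(x;u),v\rangle=c\,(h_i-h_j)(x;u)$ for all $x,i,j$.

In the **linear model**, $h(x;\theta)=\theta x$, where $\theta$ has rows $w_1,\dots,w_K$. Adding a common vector to the rows changes neither $f$ nor the update, so we work in the space $\Theta=\{\sum_iw_i=0\}$. For this model we always assume that $0<\eta\le8$ and that

$$\gamma:=\max_{|u|=1}q(u)>0.$$

The unique maximizer $u^*$ is the *supervised SVM*.

If $q(u)>0$, the rows of $u$ are distinct vertices of their convex hull $P(u)$. The regular boundary points between classes $i,j$ are the points of $U$ that expose $[w_i,w_j]$ as an edge. For each edge, they form a nonempty open subset of $(w_i-w_j)^\perp$. So $v$ is a flex exactly when $v_i-v_j\in\mathbb R(w_i-w_j)$ for all edges. By (P1), *$u$ is rigid if and only if $P(u)$ is indecomposable.*

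### 3.3 Convergence Analysis

All proofs are in Appendix B.

**Theorem 1.** *Consider the linear model with $K\le3$, and assume (A). For every $\theta_0$ and $\delta>0$ there are $c,C>0$ such that, with probability at least $1-\delta$, for all $t$,*

$$q(\theta_t)\ge\gamma r_t-C,\qquad c\log(t+2)-C\le r_t\le C\log(t+2). \tag{2}$$

*In particular, almost surely $u_t\to u^*$ and $\gamma-q(u_t)=O(1/\log t)$.*

*Suppose instead that the batches are sampled from a fixed pool of $N^u\ge C$ independent draws from $\mu$. Then, with probability at least $1-2\delta$, (2) holds for all $t\le\exp(cN^u/\log N^u)$.*

**Theorem 2.** *Assume (A) and let $\eta>0$. Let $h$ be $C^1$ in $(x,\theta)$ and positively homogeneous of degree $L\ge1$ in $\theta$, with $\nabla_\theta h$ locally Lipschitz in $\theta$. Almost surely on the event that $r_t\to\infty$ and $G(\theta_t)$ is eventually nonincreasing, the following hold.*

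*(i) For every positive limit point $\omega$ of $q(u_t)$, there is a limit point $\bar u$ of $u_t$ such that $q(\bar u)=\omega$ and $\partial q(\bar u)$ contains a flex of $\bar u$.*

*(ii) If this $\bar u$ is rigid, its logit differences equal, up to a positive factor, those of the hard-margin SVM trained on the labeled data in the model $x\mapsto\nabla_\theta h(x;\bar u)v$.*

For the linear model, let $\gamma_{\rm dec}$ be the supremum of $0$ and the margins $q(u)$ of unit vectors $u$ with $P(u)$ decomposable.

**Theorem 3.** *Consider the linear model with any $K$, and assume (A).*

*(i) Almost surely, either $u_t\to u^*$ or $\limsup_t q(u_t)\le\gamma_{\rm dec}$.*

*(ii) If $q(u_0)>\gamma_{\rm dec}$ and $\theta_0=r_0u_0$, then $\Pr(u_t\to u^*)\to1$ as $r_0\to\infty$.*

*(iii) If the labeled inputs are linearly independent, then $P(u^*)$ is indecomposable and $\gamma_{\rm dec}<\gamma$.*

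**Remarks.** (i) In the linear model, both the Jacobian norm and the smoothness constant of $G$ are at most $1/2$. With these constants, the learning-rate condition of Zhang et al. implies $\eta\le8$.

(ii) Theorem 1 covers Gaussian mixtures truncated to the unit ball, however well separated, even if training starts at the best linear classifier. Its constants depend on $d$, the labeled data, $\eta$, $\theta_0$, $\delta$ and the constants in (A).

(iii) Let $K=2$, and suppose that $h_1-h_2$ is a homogeneous polynomial of fixed degree in $x$. A direction $\bar u$ with positive margin is rigid if the degree is at most two, or if the polynomial at $\bar u$ is irreducible. This covers deep linear networks and two-layer networks with square activation.

## 4 Ablation Studies

We remove the two main hypotheses of Theorem 1 in turn.

**Impact of the Number of Classes.** Segments and triangles are indecomposable, but planar quadrilaterals are not. This is enough to break the theorem.

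**Theorem 4.** *In the linear model with $d=2$ and $K=4$, let the labeled inputs of classes $1,2,3,4$ be*

$$\tfrac15(4,2),\quad\tfrac15(-4,2),\quad\tfrac15(1,-4),\quad\tfrac15(-1,-4).$$

*Let $\mu=\epsilon\mu_0+(1-\epsilon)\mu_1$, where $\mu_0$ is uniform on the unit disc and $\mu_1$ is uniform on the disc of radius $1/4$ centered at $(1/2,0)$. For all sufficiently small $\epsilon>0$ and every initialization, almost surely $u_t$ does not converge to any direction with the same decision regions as $u^*$.*

**Impact of a Gap.** Without (A), the unlabeled data can determine the limit. The condition below is a strict form of the orthogonal separability of Phuong and Lampert (2021).

**Theorem 5.** *Consider the linear model with $K=2$ and $\theta_0=0$. Suppose that the support $X$ of $\mu$ carries labels $s(x)=\pm1$ with $\inf_{x,x'\in X}s(x)s(x')\,x\cdot x'>0$, and that the labeled examples are points of $X$ with these labels. Then almost surely $u_t\to u^\dagger$, the hard-margin SVM of the entire labeled set $X$.*

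Here the limit does not depend on which examples were labeled. Both $u^\dagger$ and $u^*$ classify $X$ correctly, but their boundaries generally differ. By Theorem 1, mixing any positive amount of uniform noise into $\mu$ changes the limit from $u^\dagger$ to $u^*$.

## 5 Conclusion

Under (A), the meta-gradient algorithm forgets the unlabeled distribution in linear models with at most three classes. With more classes, indecomposability of the SVM polytope makes the supervised solution locally attracting, and without it convergence to that solution can fail.

Several questions remain. For $K\ge4$ we have not proved global convergence, and for a fixed pool we have not gone beyond the exponential horizon. In nonconvex networks, $\mu$ may still influence which tangent-kernel SVM is reached. Our results do not cover momentum, weight decay or mixup, and they do not exclude gains at finite training times.

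## A Table of Notations

| Symbol | Description |
|---|---|
| $\psi$ | $-\log G$ |
| $\Delta_t$ | $\theta_{t+1}-\theta_t$ |
| $M=M(\theta)$ | $\mathbb E_\mu[J^\top J]$, the conditional mean of $\widehat M_t$ |
| $\langle v,v'\rangle_M$, $\lVert v\rVert_M$ | $v^\top Mv'$ and its seminorm |
| $\mathcal DF$ | the drift $\eta G\langle\nabla F,\nabla\psi\rangle_M$ of a function $F$ |
| $z_{kj}$ | $(\mathbf e_{y_k}-\mathbf e_j)x_k^\top$, equal to $\nabla q_{kj}$ in the linear model |
| $w_{ij}$, $v_{ij}$ | the row differences $w_i-w_j$ and $v_i-v_j$ |
| $r_{ij}$, $n_{ij}$ | length and direction of $w_{ij}$ (any unit vector if $w_{ij}=0$) |
| $v_{ij}^\perp$ | the component of $v_{ij}$ orthogonal to $n_{ij}$ |
| $\sigma$ | the logistic function |

A subscript $t$ denotes evaluation at $\theta_t$. The positive constants $c,C$ may change from line to line.

## B Convergence Analysis

### B.1 Basic Lemmas

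For a parameter direction $v$, put $\dot h=\nabla_\theta h\,v$. Then

$$(Jv)_i=f_i\Big(\dot h_i-\sum_jf_j\dot h_j\Big)=\sum_jf_if_j(\dot h_i-\dot h_j).$$

For $v=\theta$, Euler's identity gives $\dot h=Lh$. Since $f_if_j\le e^{-|h_i-h_j|}$, we obtain, for every $\mu$,

$$\|\theta\|_M\le C. \tag{3}$$

Also $\dot h_i-\dot h_j=(Jv)_i/f_i-(Jv)_j/f_j$, so

$$h_i,h_j\ge\max_lh_l-1\quad\Longrightarrow\quad|Jv|\ge c\,|\dot h_i-\dot h_j|. \tag{4}$$

**Lemma 1.** *As a function of the labeled logits, $\psi$ has bounded gradient and Hessian. Moreover $\nabla\psi=\kappa g$, where $e^{-N^lG}\le\kappa\le1$ and $g=\sum\lambda_{kj}\nabla q_{kj}$ is a convex combination. On each sublevel set of $G$,*

$$\lambda_{kj}\le Ce^{-(q_{kj}-q)},\qquad|\psi-q|\le C.$$

*In the linear model we also have $|g|\ge\gamma$ and $q\le\langle g,\theta\rangle\le q+C$ there.*

*Proof.* Let $\ell_k$ be the loss of example $k$. Its gradient and Hessian in the logits have norm at most $2(1-e^{-\ell_k})\le2\ell_k$, which proves the first claim.

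Put $p_{kj}=e^{-q_{kj}-\ell_k}$. Then $-N^l\nabla G=\sum p_{kj}\nabla q_{kj}$, and $\sum_jp_{kj}=1-e^{-\ell_k}\in[\ell_ke^{-\ell_k},\ell_k]$. Take $\lambda$ proportional to $p$, and use $\ell_k\le N^lG$. The bound on $\psi-q$ follows from

$$e^{-q-N^lG}/N^l\le G\le(K-1)e^{-q}.$$

In the linear model, $|g|\ge\langle g,u^*\rangle\ge\gamma$ and $\langle g,\theta\rangle=\sum\lambda_{kj}q_{kj}$. ∎

**Lemma 2.** *In the linear model, for any $\mu$:*

*(a) $G_t$ is nonincreasing, $\sum|\Delta_t|^2\le4G_0$, $\mathbb E\sum\eta\|\nabla G_t\|_M^2\le2G_0$, and $\psi_t\le\log(t+1)+C$.*

*(b) Let $F$ be a fixed linear combination of $\psi$, $r$ and a linear function. There is a random variable $Z$ with $\mathbb EZ\le C$ such that*

$$\Big|F_t-F_s-\sum_{s\le i<t}\mathcal DF_i\Big|\le Z\quad\text{whenever }r_s,\dots,r_{t-1}\ge1.$$

*Here $C$ is independent of $\mu$ and depends on $\theta_0$ only through an upper bound on $G_0$.*

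*(c) If $\|\nabla G\|_M>0$ everywhere, then $r_t\to\infty$ almost surely. This hypothesis holds under (A).*

*Proof.* (a) Put $D_t=\eta\nabla G_t^\top\widehat M_t\nabla G_t$. Since $\|\widehat M_t\|\le1/4$ and $\eta\le8$, we have $|\Delta_t|^2\le2D_t$. Since $G$ is $\frac12$-smooth, $G_{t+1}\le G_t-D_t/2$. Summing gives the first three claims. Finally, $|\Delta_t|\le CG_t$ and $\psi$ is Lipschitz, so $e^{\psi_{t+1}}-e^{\psi_t}\le(e^{CG_t}-1)/G_t\le C$.

(b) When $r_t\ge1$, we have $F_{t+1}-F_t=\langle\nabla F_t,\Delta_t\rangle+O(|\Delta_t|^2)$. The first term has conditional mean $\mathcal DF_t$. By (a), the remainders have bounded sum and the centered terms form an $L^2$-bounded martingale. Apply Doob's inequality.

(c) The continuous function $\|\nabla G\|_M^2$ is bounded below on each ball, so (a) allows only finitely many visits to that ball. Under (A), $M$ is positive definite on $\Theta$, and $\nabla G\ne0$ by Lemma 1. ∎

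### B.2 Proof of Theorem 1

Define

$$Q_\theta(v)=\sum_{i<j}\left(\frac{|v_{ij}^\perp|^2}{1+r_{ij}}+\frac{|v_{ij}|^2}{(1+r_{ij})^3}\right).$$

**Lemma 3.** *If $K\le3$ and (A) holds, then $\|v\|_M^2\ge cQ_\theta(v)$ for all $\theta,v$. With probability at least $1-\delta$, the same holds for the empirical measure of a pool of size $N^u\ge C$, for all $v$ and all $|\theta|\le cN^u/\log N^u$.*

*Proof.* Fix $i\ne j$. Let $\rho$ be the radius of $U$ and put $s=1/(1+r_{ij})$. Consider the symmetric set

$$E_0=\Big\{x:\ |w_{ij}\cdot x|\le1,\ \ |v_{ij}\cdot x|\ge\tfrac\rho4\big(|v_{ij}^\perp|+s|v_{ij}\cdot n_{ij}|\big)\Big\}.$$

Choose $n=\pm n_{ij}$ with $v_{ij}\cdot n\ge0$, and a unit vector $n'\perp n$ with $v_{ij}^\perp=|v_{ij}^\perp|n'$. Then $E_0$ contains all $x\in U$ with $n\cdot x\in[\rho s/4,\rho s/2]$ and $n'\cdot x\in[\rho/4,\rho/2]$. Hence $\operatorname{vol}(E_0\cap U)\ge cs$.

If $K=2$, let $E=E_0$. If there is a third class $l$, let $E=E_0\cap\{w_{il}\cdot x\ge0\}$, which keeps at least half the volume in $U$ by symmetry. Thus $\mu(E)\ge cs$, and (4) applies on $E$. This gives

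$$\|v\|_M^2\ge cs\big(|v_{ij}^\perp|+s|v_{ij}\cdot n_{ij}|\big)^2.$$

Averaging over pairs proves the first claim.

The sets $E$ are Boolean combinations of at most five half-spaces, so they form a class of finite VC dimension. For such a class, with probability at least $1-\delta$, every member with $\mu(E)\ge C\log N^u/N^u$ has empirical mass at least $\mu(E)/2$ (Anthony and Shawe-Taylor, 1993). This proves the second claim. ∎

The next lemma says that a gradient which barely moves the boundary certifies a nearly optimal margin.

**Lemma 4.** *Let $K\le3$ and $A>0$. There is $C$ such that $G(\theta)\le G_0$, $r\ge1$ and $Q_\theta(g)\le A/r^2$ imply $q(\theta)\ge\gamma r-C$.*

*Proof.* Otherwise there is a sequence satisfying the hypotheses with $\gamma r-q\to\infty$. Since $q\ge-C$, we have $r\to\infty$. Pass to a subsequence along which $u,g,\lambda,n_{ij}$ converge to $\bar u,\bar g,\bar\lambda,\bar n_{ij}$, and each $r_{ij}$ is bounded or tends to infinity. The hypothesis gives

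$$|g_{ij}^\perp|^2=O(1/r), \tag{5}$$

and $\bar g_{ij}=0$ if $r_{ij}$ is bounded. So both $\bar g$ and $\bar u$ lie in

$$\mathcal T=\{v\in\Theta:\ v_{ij}\in\mathbb R\bar n_{ij}\text{ for all pairs, and }v_{ij}=0\text{ if }r_{ij}\text{ is bounded}\}.$$

We claim that $\dim\mathcal T=1$. This is clear for $K=2$. For $K=3$, it follows from $v_{12}+v_{23}+v_{31}=0$, unless all $r_{ij}\to\infty$ and all $\bar n_{ij}$ equal $\pm n$ for a single unit vector $n$.

Suppose that this exception occurs. One angle of the triangle $w_1w_2w_3$ tends to $\pi$, say the angle at $w_1$. For a labeled input $x$ of class 1,

$$q\,(1/r_{12}+1/r_{13})\le(n_{12}+n_{13})\cdot x\to0.$$

The longest side is eventually $r_{23}$, and $q\ge-C$, so $|q|=o(\min r_{ij})$. If $\bar\lambda_{kj}>0$, then $q_{kj}-q$ is bounded by Lemma 1. Thus $n_{y_kj}\cdot x_k=q_{kj}/r_{y_kj}\to0$, which means $n\cdot x_k=0$. It follows that

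$$|\bar g|^2=\sum\bar\lambda_{kj}\,\bar g_{y_kj}\cdot x_k=0.$$

This contradicts $|g|\ge\gamma$ and proves the claim.

Consequently $\bar g=b\bar u$ with $|b|\ge\gamma$. By Lemma 1, $b=\lim q/r=q(\bar u)\ge0$. Therefore $\bar u=u^*$.

Now $P(u^*)$ is a segment or a nondegenerate triangle. The linear map $v\mapsto(v_{ij}^\perp)_{i<j}$ annihilates $u$, and at $u=u^*$ its kernel is exactly $\mathbb Ru^*$. By continuity it is uniformly bounded below on $u^\perp$ for $u$ near $u^*$. So (5) gives $|g-\langle g,u\rangle u|^2=O(1/r)$. As $|g|\ge\gamma$, we obtain $\langle g,u\rangle\ge\gamma-O(1/r)$. Hence $q\ge\langle g,\theta\rangle-C\ge\gamma r-O(1)$, a contradiction. ∎

*Proof of Theorem 1.* Let $F=\psi-\gamma r$. Call a time *exceptional* if $r<1$ or $\|\nabla\psi\|_M<\gamma\|u\|_M$. By (3) and Lemmas 1, 3 and 4, $F\ge-C$ at exceptional times. At all other times, Cauchy–Schwarz gives

$$\mathcal DF=\eta G\big(\|\nabla\psi\|_M^2-\gamma\langle u,\nabla\psi\rangle_M\big)\ge0.$$

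One step changes $F$ by at most $C$. Apply Lemma 2(b) from just after the last exceptional time, or from time zero if there is none. We obtain $F_t\ge-C-Z$ for all $t$.

By Markov's inequality, $Z\le C$ with probability at least $1-\delta/2$. On this event, $q_t\ge\gamma r_t-C$ and $\gamma r_t\le\psi_t+C\le\log(t+1)+C$.

Lemmas 1 and 3 give $\|\nabla G\|_M^2\ge cG^2/(1+r)^3$. By Lemma 2(a), with probability at least $1-\delta/2$,

$$\sum_sG_s^2/(1+r_s)^3\le C.$$

Since $G_s$ is nonincreasing, on both events we have $tG_t^2\le C\log^3(t+2)$. Therefore $\gamma r_t\ge q_t\ge\psi_t-C\ge\frac13\log(t+2)-C$, which proves (2). Since $\delta$ is arbitrary and $u^*$ is the unique maximizer of $q$ on the sphere, the almost sure statements follow.

For a pool, condition on the event in Lemma 3. The same argument applies up to the first time $\tau$ with $r_\tau>cN^u/\log N^u$, with constants independent of the pool. If $\tau$ is finite, then $r_\tau\le C\log(\tau+2)$, which gives the stated horizon. ∎

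### B.3 Proof of Theorem 2

**Lemma 5.** *Assume (A). Consider a sequence of parameters with $G$ bounded, $r\to\infty$, $u\to\bar u$ and $g/r^{L-1}\to\bar g$. If $\|\nabla\psi\|_M^2=o(r^{3L-4})$, then $\bar g$ lies in $\partial q(\bar u)$ and is a flex of $\bar u$. This hypothesis holds if $\|\nabla\psi\|_M=O(\|\nabla r^L\|_M)$.*

*Proof.* The bound on $\lambda$ in Lemma 1 gives $\bar g\in\partial q(\bar u)$. Suppose that the flex condition fails at a regular boundary point $x_0$ between classes $i,j$, and put $\phi=h_i-h_j$.

Take a small box in $U$ around $x_0$, with one axis along $\nabla_x\phi(x_0;\bar u)$, and sufficiently thin in the other directions. For $u$ near $\bar u$, classes $i,j$ have the two largest logits throughout the box. Moreover, $\phi(\cdot;u)$ has bounded derivative and changes sign strictly on each segment that crosses the box along this axis.

So the part of the box where $|\phi(x;\theta)|=r^L|\phi(x;u)|\le1$ has volume at least $cr^{-L}$. On it, $|\langle\nabla_\theta\phi(x;\theta),\nabla\psi\rangle|\ge cr^{2L-2}$ by continuity and homogeneity. By (4), $\|\nabla\psi\|_M^2\ge cr^{3L-4}$, a contradiction.

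The last statement holds because (3) gives $\|\nabla r^L\|_M^2\le Cr^{2L-4}$. ∎

*Proof of Theorem 2.* Work on the stated event and put $b_t=\psi_t/r_t^L$. By Lemma 1, $b_t-q(u_t)\to0$.

*Noise.* For rational $\varepsilon>0$, let $T=\{t:r_t\ge1,\ b_t\ge\varepsilon\}$. On $T$ we have $r_t^pG_t\le C_pe^{-\psi_t/2}$ for every fixed $p$. Put $d_t=\langle\nabla\psi_t,\Delta_t\rangle\ge0$. Homogeneity gives

$$|\Delta_t|\le Cr_t^{3L-3}G_t,\qquad|\Delta_t|^2\le Cr_t^{2L-2}G_td_t.$$

Let $F$ be $\psi$ or $r^L$. For large $t\in T$, the first-order Taylor remainder of $F$ is $O(r_t^{2L-2}|\Delta_t|^2)$. In particular, $d_t\le1$ and $\psi_{t+1}-\psi_t\ge d_t/2$ for such $t$, and $b_{t+1}-b_t\to0$ along $T$.

As $\psi_t$ is eventually nondecreasing, comparison with $\int_0^\infty e^{-s/2}ds$ shows that $\sum_Te^{-\psi_t/2}d_t<\infty$. Hence $\sum_Tr_t^{2L-2}|\Delta_t|^2<\infty$.

The variables $\mathbf 1_{t\in T}\langle\nabla F_t,\Delta_t\rangle$ are uniformly bounded, and they are square-summable on our event. By Lévy's conditional Borel–Cantelli lemma, their conditional second moments are almost surely summable there. The associated martingale therefore converges. We conclude that

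$$\sum_{t\in T}(F_{t+1}-F_t-\mathcal DF_t)\quad\text{converges.} \tag{6}$$

*Part (i).* Take $\varepsilon<\omega/2$ and $A=1+\max_{|u|=1}q(u)$. Call $t$ *slow* if $\|\nabla\psi_t\|_M\le A\|\nabla r_t^L\|_M$. If $b_t\to\omega$ along some sequence of slow times, Lemma 5 proves (i).

Otherwise, for some $0<\delta<\min(\omega/2,1/8)$, the band $|b_t-\omega|\le\delta$ contains only finitely many slow times. At its other times, $\mathcal D\psi\ge A|\mathcal Dr^L|$. By (6), if $s$ is large and the times $s,\dots,t-1$ are in the band, then

$$\psi_t-\psi_s\ge A|r_t^L-r_s^L|-1.$$

Since $0\le b_s\le A-1/2$ for such $s$, this gives

$$b_t-b_s\ge\tfrac12\big|1-r_s^L/r_t^L\big|-r_t^{-L}. \tag{7}$$

The band has width less than $1/4$ and $r_t\to\infty$, so $b_t$ cannot stay in it forever. Thus $b_t$ leaves the band infinitely often and also returns arbitrarily close to $\omega$. Its increments tend to zero along $T$, so there are arbitrarily late stretches in the band over which it falls by at least $\delta/2$. This contradicts (7).

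*Part (ii).* Let $\bar g=\sum\lambda_{kj}\nabla q_{kj}(\bar u)$ be the flex, with $\lambda$ supported on the minimal margins. By Euler's identity, $\langle\bar g,\bar u\rangle=L\omega$, so $\bar g\ne0$. Rigidity gives a constant $c'$ with $\langle\nabla q_{kj}(\bar u),\bar g\rangle=c'q_{kj}(\bar u)$ for all $k,j$. Averaging with weights $\lambda$ gives $|\bar g|^2=c'\omega$, so $c'>0$. Therefore $\bar g/(c'\omega)$ satisfies the KKT conditions of

$$\min|v|^2\quad\text{subject to}\quad\langle\nabla q_{kj}(\bar u),v\rangle\ge1\ \text{ for all }k,j.$$

By rigidity, its logit differences are $1/\omega$ times those of $\bar u$. ∎

*Proof of Remark (iii).* The polynomial $\phi=(h_1-h_2)(\cdot;\bar u)$ changes sign. Its derivative $\dot\phi$ along a flex is zero or homogeneous of the same degree. By scaling into $U$, it vanishes at all regular zeros of $\phi$.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set (Bochnak et al., 1998, Theorem 4.5.1). If $\phi$ is irreducible, apply this to $\dot\phi\,\partial_i\phi$ with $\partial_i\phi\not\equiv0$, which shows that $\phi$ divides $\dot\phi$. A reducible quadratic form that changes sign is a product of two nonproportional linear forms, and both divide $\dot\phi$. In each case $\dot\phi$ is a constant multiple of $\phi$. ∎

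### B.4 Proof of Theorem 3

We first record a consequence of (P1). Suppose that $|\bar u|=1$, that $q(\bar u)>\gamma_{\rm dec}$, and that $\bar g\in\partial q(\bar u)$ is a flex. Then $\bar g$ is a multiple of $\bar u$, so $\bar g=q(\bar u)\bar u$. Since $|\bar g|\ge\gamma$,

$$q(\bar u)=\gamma. \tag{8}$$

*Part (i).* By Lemma 2, Theorem 2 applies and $q(u_{t+1})-q(u_t)\to0$. The limit points of $q(u_t)$ therefore form an interval. By (8), any of them exceeding $\gamma_{\rm dec}$ equals $\gamma$. So the interval is $\{\gamma\}$ or is contained in $(-\infty,\gamma_{\rm dec}]$.

*Part (ii).* Choose $\gamma_{\rm dec}<b_1<b_2<q(u_0)$. By Lemma 5 and (8), $\|\nabla\psi\|_M\ge\gamma\|u\|_M$ whenever $r$ is large and $\psi/r\in[b_1,b_2]$. So $F=\psi-b_1r$ has nonnegative drift there.

For large $r_0$ we have $G_0\le1$, $\psi_0/r_0>b_2$, and $\gamma r_t\ge\psi_0-C\ge cr_0$ for all $t$. If $\psi_t/r_t$ ever falls below $b_1$, then $F$ decreases by at least $cr_0-C$ during a passage through $[b_1,b_2]$. By Lemma 2(b) and Markov's inequality, this has probability $O(1/r_0)$. Otherwise $\liminf q(u_t)\ge b_1$, and (i) applies.

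*Part (iii).* Let $w_i$ be the rows of $u^*$ and let $P=P(u^*)$. A segment is indecomposable, so assume $K\ge3$. Then $\dim P\ge2$. The origin is the average of the vertices, so *it lies on no edge of $P$*.

By SVM duality, $\gamma u^*=\sum\lambda_{kj}z_{kj}$, with $\lambda\ge0$ supported on the minimal margins. Draw an arc $i\to j$ if $\lambda_{kj}>0$ for some example $k$ of class $i$. This digraph has two properties.

First, *every arc is an edge of $P$*. The functional $x_k$ is maximized only at $w_i$, and $w_j$ is best among the remaining vertices. Every nonoptimal vertex has a strictly better neighbor, which for $w_j$ must be $w_i$.

Second, *at most one class has no outgoing arc*. Suppose that two classes $i,j$ have none. By the KKT conditions, deleting their examples does not change the SVM. The reduced problem has a unique solution and is invariant under exchanging rows $i$ and $j$. This forces $w_i=w_j$, which is impossible.

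Call a strongly connected component with no outgoing arc a *sink*, and let $m$ be the number of sinks. The space $H=\{\varphi\in\mathbb R^K:\sum\varphi_iw_i=0\}$ has dimension $K-\dim P$. By linear independence of the inputs, $\varphi\in H$ exactly when

$$\sum_j\lambda_{kj}(\varphi_{y_k}-\varphi_j)=0\quad\text{for every }k.$$

Thus, at each class with outgoing arcs, $\varphi$ is a positively weighted average of its values at the out-neighbors. By the maximum principle, $\varphi$ is constant on each sink and is determined by these constants. So $\dim H\le m$.

Suppose that $\dim H\ge K/2$. At most one sink is a singleton, so the sinks cover at least $2m-1\ge K-1$ classes. There are two cases.

- *The sinks cover all classes.* The indicator of each sink then lies in $H$, and some sink has at most two elements. So the origin is a vertex or the midpoint of an edge, a contradiction.
- *Exactly one class $i$ is uncovered.* Then $\dim H=m=K/2$, and some sink is a singleton $\{j\}$. Hence there is $\varphi\in H$ equal to $1$ at $j$ and to $0$ on the other sinks. We have $w_j+\varphi_iw_i=0$, where $\varphi_i\ge0$, and $\varphi_i>0$ only if $i\to j$. Again the origin lies on an edge.

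Therefore $K<2\dim P$, and (P2) shows that $P$ is indecomposable.

Under a small perturbation of $u^*$, edges remain edges, and the rank of the corresponding linear system in (P1) cannot drop. So $P(u)$ is indecomposable for $u$ near $u^*$. Since $u^*$ is the unique maximizer of $q$, we get $\gamma_{\rm dec}<\gamma$. ∎

### B.5 Proof of Theorem 4

*Step 1: the only possible limit with the given regions is $u^*$.* Let $\Pi$ negate the first column of $\theta$ and exchange rows $1\leftrightarrow2$ and $3\leftrightarrow4$. This orthogonal involution preserves $G$ and $q$. Its fixed points are the matrices $[s,a,b]$ with rows

$$(s+a,b),\quad(-s-a,b),\quad(s-a,-b),\quad(-s+a,-b).$$

Their squared norm is $4(s^2+a^2+b^2)$, and their margins are $2/5$ times

$$4s+4a,\quad4a+2b,\quad4s+2b,\quad s-a,\quad4b-a,\quad s+4b.$$

At $[2,0,1]$, exactly the second and fourth are minimal, and $(2,0,1)=2(1,-1,0)+\frac12(0,4,2)$. Since $\Pi u^*=u^*$ by uniqueness, the KKT conditions give $u^*=[2,0,1]/\sqrt{20}$ and $\gamma=4/(5\sqrt{20})$. The decision regions of $u^*$ are the four quadrants.

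Any unit $\bar u$ with these regions is a rectangle $[s,0,b]$ with $s,b>0$, and its flexes are the matrices $[s',0,b']$. Only the margins proportional to $s-a$ and $4a+2b$ can be minimal at $\bar u$. Their symmetrized gradients are $\frac1{10}[1,-1,0]$ and $\frac1{10}[0,4,2]$. A flex in $\partial q(\bar u)$ is fixed by $\Pi$ and has middle coordinate zero, so it uses both, with weights $4/5$ and $1/5$. Thus

$$\bar g\in\partial q(\bar u)\text{ is a flex}\quad\Longrightarrow\quad\bar u=u^*,\ \ \bar g=\gamma u^*. \tag{9}$$

By Lemma 2 and Theorem 2, it remains to exclude $u_t\to u^*$.

*Step 2: estimates as $r\to\infty$ and $u\to u^*$.* Write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the seminorms defined by $\mu_0$ and $\mu_1$. The constants below do not depend on $\epsilon$.

For an edge $ij$ of the rectangle, take the point of norm $1/2$ on the half-axis between regions $i$ and $j$. Let $\nu$ be uniform on the disc of radius $1/4$ around it. On this disc the other two classes have probability $O(e^{-cr})$. So, for bounded $v$,

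$$|Jv|^2=2\sigma'(w_{ij}\cdot x)^2(v_{ij}\cdot x)^2+O(e^{-cr}).$$

Substitute $x=\xi n'+\zeta n_{ij}/r_{ij}$, where $n'\perp n_{ij}$ is the unit vector pointing toward the disc. The domain of $(\xi,\zeta)$ tends to $[1/4,3/4]\times\mathbb R$. Dominated convergence and the evenness of $\sigma'$ give constants $a_0,a_2>0$ such that

$$\int|Jv|^2d\nu=(1+o(1))\left(\frac{a_0|v_{ij}^\perp|^2}{r_{ij}}+\frac{a_2(v_{ij}\cdot n_{ij})^2}{r_{ij}^3}\right)+O(e^{-cr}). \tag{10}$$

The four edge equations on the six-dimensional space $\Theta$ have a two-dimensional solution space at $u^*$, so they are independent. Hence the flex space $\mathcal F(u)$ depends smoothly on $u$ near $u^*$. Since $\mu_0\ge\nu/16$ for each of the four discs, (10) gives

$$\operatorname{dist}(v,\mathcal F(u))\le C\sqrt r\,\|v\|_0+O(e^{-cr}). \tag{11}$$

If $i$ is the top class at $x$, then $|Jv|\le C\sum_{j\ne i}e^{-w_{ij}\cdot x}|v_{ij}\cdot x|$. If $v$ is a flex, summing along an edge path from $j$ to $i$ with nondecreasing logits gives $|v_{ij}\cdot x|\le C|v|\,(w_{ij}\cdot x)/r$. All $r_{ij}$ are of order $r$, so integration yields

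$$\|v\|_0\le C|v|r^{-1/2}\ \text{ for all }v,\qquad\|v\|_0\le C|v|r^{-3/2}\ \text{ for }v\in\mathcal F(u). \tag{12}$$

Let $V=[1,0,0]$, let $V(u)$ be its projection onto $\mathcal F(u)$, and put $u^-=(u-\Pi u)/2$. When $u^-=0$, $V$ is a flex, so in general $|V-V(u)|\le C|u^-|$. Also $V_{13}=0$. Therefore

$$\|V\|_0\le C\big(r^{-3/2}+|u^-|r^{-1/2}\big),\qquad\|V\|_1=O(e^{-cr}). \tag{13}$$

*Step 3: a drift inequality.* We claim that there is $c_1>0$ with the following property. For all small $\epsilon$, the function

$$F=(1+c_1)\psi-\gamma r-c_1\langle V,\theta\rangle$$

has nonnegative drift whenever $r$ is large enough and $u$ is close enough to $u^*$.

Fix $c_1\le1$ and $\epsilon\le1/2$. If the property fails, there is a sequence with $r\to\infty$ and $u\to u^*$ along which $p=\nabla\psi$ satisfies

$$(1+c_1)\|p\|_M^2<\gamma\langle u,p\rangle_M+c_1\langle V,p\rangle_M. \tag{14}$$

By (3) and (13), $\|p\|_M=o(r^{-1/2})$. Since $G\to0$, we have $\kappa\to1$. Lemma 5 and (9) then give $p\to\gamma u^*$.

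Write the projection of $p$ onto $\mathcal F(u)$ as $\gamma'u+\beta'V(u)$, where $\gamma'\to\gamma$ and $\beta'\to0$. Convexity of $G$ and $G(\Pi\theta)=G(\theta)$ imply $\langle p,u^-\rangle\le0$. Since $\langle V,u^-\rangle=0$, it follows that

$$0\ge(\gamma'-C|\beta'|)|u^-|^2-\operatorname{dist}(p,\mathcal F(u))\,|u^-|.$$

So eventually $|u^-|\le(2/\gamma)\operatorname{dist}(p,\mathcal F(u))$. With (11) and (13), this gives

$$\|V\|_0\le C_1\big(r^{-3/2}+\|p\|_0\big),$$

where $C_1\ge1$ is independent of $c_1$ and $\epsilon$. We choose $c_1=1/C_1$.

Next, (10) for the edge $13$ and $p\to\gamma u^*$ give

$$\gamma\|u\|_1\le(1+o(1))\|p\|_1,\qquad r^{-3/2}\le C\|p\|_1.$$

Also $\|u\|_0\le Cr^{-3/2}$ by (12). Hence the right side of (14) is at most

$$(1-\epsilon)(1+o(1))\|p\|_1^2+\epsilon\|p\|_0^2+C\epsilon\|p\|_0\|p\|_1\le\big(1+C\sqrt\epsilon+o(1)\big)\|p\|_M^2.$$

This contradicts (14) when $C\sqrt\epsilon<c_1$, proving the claim.

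On the event $u_t\to u^*$, the claim and Lemma 2 show that $F_t$ is almost surely bounded below. But $\langle V,u^*\rangle=10\gamma$, so $F_t/r_t\to-9c_1\gamma<0$ while $r_t\to\infty$. The event therefore has probability zero. ∎

### B.6 Proof of Theorem 5

Identify the label $+1$ with class 1, and put $z(x)=s(x)(\mathbf e_1-\mathbf e_2)x^\top$. Oppositely labeled points of $X$ are a positive distance apart, so $z$ is continuous on the compact set $X$. Let $\gamma^\dagger=\max_{|u|=1}\min_X\langle z,u\rangle>0$, which is attained at $u^\dagger$.

The step $\Delta_t$ is the batch average of $\xi_t(x)z(x)$, where

$$\xi_t(x)=2\eta\,\sigma'(\langle z(x),\theta_t\rangle)^2\,\langle z(x),-\nabla G_t\rangle.$$

By the hypothesis and Lemma 1, the last factor lies between $cG_t$ and $CG_t$. By induction, $\langle z,\theta_t\rangle\ge0$ on $X$. Thus $\xi_t$ is within constant factors of $G_te^{-2\langle z,\theta_t\rangle}$. Since $\langle z,-\nabla G\rangle>0$ for every $\theta$, Lemma 2(c) gives $r_t\to\infty$. Put $\nu_t=\int\xi_t\,d\mu$.

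For each unit $u$, some point of $X$ has $\langle z,u\rangle\le\gamma^\dagger$. Balls of a fixed radius centered in the compact support have uniformly positive mass. So, for each $\varepsilon>0$,

$$\inf_{|u|=1}\mu\{\langle z,u\rangle\le\gamma^\dagger+\varepsilon\}>0.$$

The points with $\langle z,u_t\rangle>\gamma^\dagger+2\varepsilon$ therefore contribute only a fraction $O(e^{-2\varepsilon r_t})$ of $\nu_t$. Hence $\mathcal Dr_t\le(\gamma^\dagger+o(1))\nu_t$, while the drift of $\langle u^\dagger,\theta\rangle$ is at least $\gamma^\dagger\nu_t$. By Lemma 2(b), almost surely,

$$r_t\le\sum_{s<t}(\gamma^\dagger+o(1))\nu_s+O(1),\qquad\langle u^\dagger,\theta_t\rangle\ge\gamma^\dagger\sum_{s<t}\nu_s-O(1).$$

The first inequality forces $\sum\nu_s=\infty$. Dividing the second by the first gives $\langle u^\dagger,u_t\rangle\to1$. ∎
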